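\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper,left=3.2cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Projective dynamical systems with analytic cuts]{Projective dynamical systems with analytic gradient cuts are well posed under the Mangasarian--Fromovitz condition}
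\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{34A12, 34G20, 37N40, 90C31, 90C29}
\keywords{projection onto moving polyhedra, non-Lipschitz vector field, uniqueness of solutions, piecewise analytic trajectories, best approximation, multiobjective steepest descent}

\begin{abstract}
We study the equation $\dot x=P_{\C(x)}(\bar w)-x$ in a real Hilbert space, where the polyhedron $\C(x)$ is obtained by linearizing finitely many constraints at $x$. When these polyhedra satisfy the Mangasarian--Fromovitz condition, the vector field may be no better than $1/2$-H\"older, even for two ellipses in the plane. We prove that, under this condition and for real analytic constraints, exactly one trajectory passes through each point, forward and backward in time. No rank condition is needed. Each trajectory is piecewise analytic and, on compact time intervals, H\"older stable under perturbations of the initial point and of the equation. For convex analytic constraints with a Slater point, the trajectories converge strongly and exponentially to the feasible point nearest to $\bar w$. Uniqueness can fail for two strongly convex constraints of class $C^\infty$. Our main theorem also gives uniqueness of steepest descent trajectories for finitely many analytic objectives.
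\end{abstract}
\maketitle

\section{Introduction}

Let $\X$ be a real Hilbert space, let $\bar w\in\X$, and let $g_1,\dots,g_p:\X\to\R$ be differentiable. The best approximation problem for these data is
\begin{equation}\tag{P}\label{P}
\text{minimize }\|x-\bar w\|\quad\text{over}\quad Z:=\{x\in\X\mid g_i(x)\le0,\ i=1,\dots,p\}.
\end{equation}
Replacing each constraint by its linearization at the current point, called a \emph{gradient cut}, gives the polyhedron
\begin{equation}\label{cuts0}
\C(x)=\{v\in\X\mid g_i(x)+\ip{\nabla g_i(x)}{v-x}\le0,\ i=1,\dots,p\}
\end{equation}
and the dynamical system
\begin{equation}\tag{S}\label{S}
\dot x(t)=P_{\C(x(t))}(\bar w)-x(t),\qquad x(0)=x_0 .
\end{equation}
The question addressed here is whether \eqref{S} determines its trajectory when the gradients of the constraints are allowed to change rank.

Bednarczuk, Dhara and Rutkowski \cite{BDR} studied systems of the form \eqref{S}, for general multifunctions $\C$, as continuous versions of Haugazeau's algorithm. Their existence and uniqueness theorem requires $x\mapsto P_{\C(x)}(\bar w)$ to be locally Lipschitz away from the solution. Their convergence theorem assumes, in addition, that the solution is the only weak cluster point of the trajectory \cite[Section 7]{BDR}. For polyhedra, Lipschitz continuity is known under constant rank conditions; see Liu \cite{Liu}, Ralph and Dempe \cite{RD}, and, in Hilbert spaces, Bednarczuk and Rutkowski \cite{BR}. Robinson \cite{Rob} showed that the Mangasarian--Fromovitz condition does not suffice for it. Mestres, Allibhoy and Cort\'es \cite{MAC} used his example, which has polynomial data, to produce a differential equation with several solutions.

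The same difficulty arises for two related systems. Replacing $\bar w$ in \eqref{S} by $x-\nabla\Phi(x)$ gives the safe gradient flow of Allibhoy and Cort\'es \cite{AC} for minimizing $\Phi$ over $Z$. For several objectives $\Phi_1,\dots,\Phi_m$, Attouch and Goudou \cite{AG} and Attouch, Garrigos and Goudou \cite{AGG} studied the steepest descent system
\begin{equation}\label{MOG}
\dot x(t)=-P_{\operatorname{conv}\{\nabla\Phi_1(x(t)),\dots,\nabla\Phi_m(x(t))\}}(0).
\end{equation}
They proved existence for convex objectives and left uniqueness open in general.

We show that for gradient cuts with real analytic data, rank conditions can be dispensed with. Under the Mangasarian--Fromovitz condition for $\C(x)$, or merely local boundedness of the multipliers, we prove the following in every Hilbert space and for any finite number of constraints.
\begin{itemize}
\item Exactly one trajectory passes through each point, in both directions of time.
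\item It is piecewise analytic, and the set of active cuts changes finitely often on compact time intervals.
\item On such intervals it is H\"older stable, and the explicit discretization converges to it at a polynomial rate.
\end{itemize}
The vector field may nevertheless be no better than $1/2$-H\"older (Example \ref{ex:ellipses}), so neither the Lipschitz criterion nor Osgood's applies. Uniqueness fails if analyticity is weakened to $C^\infty$, if the cuts have arbitrary polynomial right-hand sides, or if the multiplier bound is omitted (Examples \ref{ex:smooth}--\ref{ex:B}). The primal-dual cuts of \cite{BDR} are not gradient cuts in general, and we make no claim about them.

Section \ref{sec:form} gives the assumptions. In Section \ref{sec:prel} we state the main theorems for a class of systems that contains both \eqref{S} and \eqref{MOG}. Analytic one-sided solutions are constructed in Section \ref{sec:exist}, and uniqueness and stability are proved in Section \ref{sec:uniq}. Section \ref{sec:pds} returns to projections and contains the examples. Strong convergence for convex constraints is the subject of Section \ref{sec:infty}.

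\section{Formulation of the problem}\label{sec:form}

A map between open subsets of real Hilbert spaces is \emph{analytic} if, near each point $x_0$, it is the sum of a series $\sum_n A_n(x-x_0,\dots,x-x_0)$, where $A_n$ is $n$-linear and $\|A_n\|\le cR^n$ for some $c,R$. Continuous polynomials are analytic, and so are derivatives and compositions of analytic maps.

Let $\Omega\subset\X$ be open. Given $w:\Omega\to\X$, $g_i:\Omega\to\R$ and $\gamma_i:\R\to\R$, we generalize \eqref{cuts0} to
\begin{equation}\label{cuts}
\C(x)=\{v\in\X\mid \gamma_i(g_i(x))+\ip{\nabla g_i(x)}{v-x}\le0,\ i=1,\dots,p\}
\end{equation}
and consider
\begin{equation}\tag{PDS}\label{PDS}
\dot x(t)=P_{\C(x(t))}\big(w(x(t))\big)-x(t).
\end{equation}
System \eqref{S} corresponds to $w\equiv\bar w$ and $\gamma_i(y)=y$. Haugazeau's half-space
\[
H(\bar w,x)=\{v\in\X\mid\ip{v-x}{\bar w-x}\le0\}
\]
is the cut with $g(x)=-\frac12\|x-\bar w\|^2$ and $\gamma\equiv0$.

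A point $P\in\C(x)$ is the projection of $w(x)$ if and only if
\begin{equation}\label{KKT}
w(x)-P=\sum_i\mu_i\nabla g_i(x)
\end{equation}
for some multipliers $\mu_i\ge0$ which vanish for the cuts inactive at $P$. Our assumptions are:
\begin{enumerate}[label=(\Alph*)]
\item\label{A} the maps $w$, $g_i$, $\gamma_i$ are analytic;
\item\label{B} the sets $\C(x)$ are nonempty, and every point of $\Omega$ has a neighbourhood on which the multipliers in \eqref{KKT} can be chosen bounded.
\end{enumerate}
The Mangasarian--Fromovitz condition for the polyhedra \eqref{cuts} reads
\begin{equation}\tag{MF}\label{MF}
\text{for each $x\in\Omega$, some $v\in\X$ satisfies all inequalities in \eqref{cuts} strictly.}
\end{equation}

\begin{remark}\label{rem:MF}
For data of class $C^1$, \eqref{MF} implies \ref{B}. Indeed, near a given point one fixed $v$ satisfies all inequalities with a margin $\varepsilon>0$, and \eqref{KKT} gives
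\[
\varepsilon\sum_i\mu_i\le\sum_i\mu_i\ip{\nabla g_i(x)}{P-v}=\ip{w(x)-P}{P-v}\le\|w(x)-v\|^2 .
\]
\end{remark}

Analyticity is known to restore uniqueness in impact mechanics, by the work of Percivale \cite{Per}, Schatzman \cite{Sch} and Ballard \cite{Bal}. We borrow Ballard's plan: construct an analytic solution on a one-sided interval, then compare an arbitrary solution with it. His theorem concerns a second order system whose active constraint gradients are linearly independent. Finiteness of the number of switchings was proved by Sussmann \cite{Sus} for piecewise analytic fields whose pieces extend analytically, and by Pang and Shen \cite{PS} for strongly regular differential variational systems. In our setting the gradients may be dependent, the multipliers need not be unique, and the formulas for the pieces have vanishing denominators. Both steps of the plan therefore need different arguments. In infinite dimensions even existence requires proof, because Peano's theorem fails \cite{God}.

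\section{Preliminaries}\label{sec:prel}

We now introduce the general system. For a function $G(t,x)$, let $\nabla G$ be its gradient in $x$, and put
\[
G'(t,x;\xi):=\partial_tG(t,x)+\ip{\nabla G(t,x)}{\xi}.
\]
Let $\Sigma$ denote the simplex of probability vectors in $\R^m$.

\begin{definition}
Let $\mathcal O\subset\R\times\X$ be open. A field $F:\mathcal O\to\X$ is \emph{admissible} if, near each point of $\mathcal O$, there are an analytic $\X$-valued map $f$ and analytic real functions $G_1,\dots,G_m$ such that
\begin{equation}\label{adm}
F(t,x)=\argmin_{\xi\in\X}\Big\{\tfrac12\|\xi-f(t,x)\|^2+\max_{j}G_j'(t,x;\xi)\Big\}.
\end{equation}
\end{definition}

The optimality condition for \eqref{adm} says that $\xi=F(t,x)$ if and only if, for some $\lambda\in\Sigma$,
\begin{equation}\label{opt}
\xi=f-\sum_j\lambda_j\nabla G_j,\qquad \lambda_j>0\implies G_j'(t,x;\xi)=\max_iG_i'(t,x;\xi).
\end{equation}
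Writing $M(\xi)=\max_jG_j'(t,x;\xi)$, we thus have $f-F\in\partial M(F)$, that is,
\begin{equation}\label{VI}
M(F)\le M(\xi)+\ip{F-f}{\xi-F}\qquad\text{for all }\xi\in\X .
\end{equation}
For an admissible field we consider
\begin{equation}\tag{DS}\label{DS}
\dot x(t)=F(t,x(t)).
\end{equation}

\begin{definition}
A \emph{solution} is a $C^1$ curve on an interval, with graph in $\mathcal O$, which satisfies \eqref{DS}. A \emph{$\delta$-solution} is a continuous, piecewise $C^1$ curve with graph in $\mathcal O$ such that $\|\dot x(t)-F(t,x(t))\|\le\delta$ except at finitely many points. A curve is \emph{piecewise analytic} if each compact subinterval of its domain splits into finitely many closed intervals, on each of which the curve is the restriction of a map analytic in a neighbourhood of that interval.
\end{definition}

These are our two main theorems.

\begin{theorem}[Existence, uniqueness and regularity]\label{thm:main}
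Let $F$ be admissible and $(t_0,x_0)\in\mathcal O$. There is a solution of \eqref{DS} with $x(t_0)=x_0$, defined on an open interval, of which every other solution with $x(t_0)=x_0$ is a restriction. This solution is piecewise analytic.
\end{theorem}

\begin{theorem}[Stability]\label{thm:stab}
Let $F$ be admissible and let $\bar x$ be a solution on $[a,b]$. There are $c,\theta,\delta_0>0$, depending on $F$ and $\bar x$, with the following property. If $0<\delta\le\delta_0$ and $x$ is a $\delta$-solution on $[a,b']\subset[a,b]$ with $\|x(a)-\bar x(a)\|\le\delta$, then
\begin{equation}\label{stable}
\|x(t)-\bar x(t)\|\le c\,\delta^\theta\qquad(a\le t\le b').
\end{equation}
Moreover, solutions starting sufficiently near $\bar x(a)$ exist on all of $[a,b]$. For small $h$, the Euler polygon with step $h$ starting at $\bar x(a)$ is defined on $[a,b]$ and lies within $O(h^{\theta/2})$ of $\bar x$.
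\end{theorem}

Taking $f=0$ and $G_j(t,x)=\Phi_j(x)$ in \eqref{opt} gives the field of \eqref{MOG}. Hence we obtain the following.

\begin{corollary}
If $\Phi_1,\dots,\Phi_m$ are analytic on an open subset of $\X$, then Theorems \ref{thm:main} and \ref{thm:stab} hold for \eqref{MOG}. Neither convexity nor any condition on the gradients is required.
\end{corollary}

We record two elementary properties of admissible fields.

\begin{lemma}\label{lem:holder}
An admissible field is locally bounded and locally $1/2$-H\"older.
\end{lemma}
\begin{proof}
Boundedness follows from \eqref{opt}. Let $F,f,M$ and $\tilde F,\tilde f,\tilde M$ correspond to two nearby points at distance $\varepsilon$. Adding the two inequalities \eqref{VI}, each tested with the other minimizer, gives
\[
\|F-\tilde F\|^2\le\ip{f-\tilde f}{F-\tilde F}+(\tilde M-M)(F)+(M-\tilde M)(\tilde F)\le c\varepsilon.\qedhere
\]
\end{proof}

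\begin{lemma}\label{lem:inv}
Let $F$ be given by \eqref{adm}.
\begin{enumerate}[label=(\roman*)]
\item $F$ is unchanged if an arbitrary constant is added to each $G_j$. It is also unchanged if $(f,G_j)$ is replaced by $(f-\nabla L,G_j-L)$ for an analytic function $L$.
\item If $\bar x$ is an analytic curve, the data $f(t,\bar x(t)+x)-\dot{\bar x}(t)$ and $G_j(t,\bar x(t)+x)$ generate the field $F(t,\bar x(t)+x)-\dot{\bar x}(t)$.
\item The data $-f(-t,x)$ and $-G_j(-t,x)$ generate the field $-F(-t,x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substitute into \eqref{opt}, keeping the same $\lambda$. For (iii), note that $\tilde G(t,x)=-G(-t,x)$ satisfies $\tilde G'(t,x;\xi)=G'(-t,x;-\xi)$.
\end{proof}

By (iii), the class of admissible systems is invariant under reversal of time.

\section{Analytic solutions to (DS) on closed intervals}\label{sec:exist}

In this section we take $(t_0,x_0)=(0,0)$. By Lemma \ref{lem:inv}(i) we may assume that
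\begin{equation}\label{zero}
G_j(0,0)=0\qquad(j=1,\dots,m).
\end{equation}
We shall often use the following fact.
\begin{equation}\label{sign}
\begin{gathered}
\text{If $\sigma$ is analytic near $0$, $\sigma(0)=0$, and $\sigma(t)\ge0$ for small $t>0$,}\\
\text{then $\dot\sigma(t)\ge0$ for small $t\ge0$.}
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:exist}
There are curves $\bar x$ and $\bar\lambda$, analytic near $0$, such that $\bar x(0)=0$ and, for small $t\ge0$, $\bar\lambda(t)\in\Sigma$ and \eqref{opt} holds at $(t,\bar x(t))$ with $\xi=\dot{\bar x}(t)$, $\lambda=\bar\lambda(t)$.
\end{proposition}

Condition \eqref{opt} selects the indices for which the \emph{derivative} of $G_j$ along the curve is largest. By \eqref{zero} and \eqref{sign}, it is enough to select those for which the \emph{value} is largest. We first solve this second problem in formal power series.

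\subsection{A formal solution}
Let $\mathbb F=\R((t))$ be the field of formal Laurent series, ordered by the sign of the lowest nonzero coefficient. The theorems of Farkas, Gordan and Carath\'eodory on finite linear systems hold over every ordered field, since they can be proved by elimination. If $Y$ is a Hilbert space, then $Y((t))$ is a vector space over $\mathbb F$ with a positive definite $\mathbb F$-valued inner product.

\begin{lemma}\label{lem:formal}
There are $\hat x\in t\X[[t]]$, a nonempty index set $I$, and positive $\hat\lambda_j\in\R[[t]]$, $j\in I$, with sum $1$, such that
\begin{equation}\label{formal}
\frac{d\hat x}{dt}=f(t,\hat x)-\sum_{j\in I}\hat\lambda_j\nabla G_j(t,\hat x),\qquad
G_j(t,\hat x)=\max_iG_i(t,\hat x)\quad(j\in I),
\end{equation}
and the vectors $\nabla G_j(t,\hat x)$, $j\in I$, are affinely independent over $\mathbb F$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We construct curves $x_N,\lambda^N$, analytic near $0$, with $x_N(0)=0$ and $\lambda^N(t)\in\Sigma$ for small $t\ge0$, such that as $t\downarrow0$
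\begin{equation}\label{ind}
\rho_N:=\dot x_N-f+\sum_j\lambda^N_j\nabla G_j=O(t^N),\qquad
\Delta_N:=\max_jG_j-\sum_j\lambda_j^NG_j=O(t^{2N}).
\end{equation}
Here and below the data are evaluated at $(t,x_N(t))$. For $N=0$, take the zero curve and any constant $\lambda^0\in\Sigma$.

Suppose that \eqref{ind} holds. For small $t>0$, minimize over $z\in\X$ the strongly convex function
\[
\frac{N+1}{2t}\|z\|^2+\ip{\dot x_N-f}{z}+\max_j\big(G_j+\ip{\nabla G_j}{z}\big).
\]
The minimizer is characterized by
\begin{equation}\label{step}
z=\frac t{N+1}\Big(f-\dot x_N-\sum_j\lambda_j\nabla G_j\Big),
\end{equation}
where $\lambda\in\Sigma$ is supported on indices maximizing $G_j+\ip{\nabla G_j}{z}$. Substitute \eqref{step} into this last requirement. For each index set, the conditions that $\lambda\in\Sigma$ vanish outside the set and that all indices in the set be maximizers form a finite system of linear inequalities in $\lambda$, with analytic coefficients. For each small $t>0$, one of these systems is solvable. By Lemma \ref{lem:farkas} of the Appendix, $\lambda$ can be chosen analytic near $0$. Then $z$ is analytic too.

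By the support condition, $\sum_j(\lambda_j-\lambda_j^N)(G_j+\ip{\nabla G_j}{z})\ge0$. Therefore
\begin{align*}
\frac{N+1}t\|z\|^2&=-\ip{\rho_N}{z}-\sum_j(\lambda_j-\lambda^N_j)\ip{\nabla G_j}{z}\\
&\le\|\rho_N\|\,\|z\|+\sum_j(\lambda_j-\lambda_j^N)G_j\le\|\rho_N\|\,\|z\|+\Delta_N .
\end{align*}
This gives $\|z\|^2=O(t^{2N+1})$. Since $z$ is analytic, its order of vanishing is an integer, so $z=O(t^{N+1})$. Put $x_{N+1}=x_N+z$ and $\lambda^{N+1}=\lambda$. By \eqref{step} and the support condition,
\[
\rho_{N+1}=\dot z-\frac{N+1}tz+O(\|z\|)=O(t^{N+1}),\qquad \Delta_{N+1}=O(\|z\|^2)=O(t^{2N+2}).
\]
This completes the induction.

\emph{Step 2.} There is a formal series $\hat x$ with $\hat x\equiv x_N\pmod{t^{N+1}}$ for all $N$. Define
\[
u_j=\Big(\frac{d\hat x}{dt}-f(t,\hat x)+\nabla G_j(t,\hat x),\ \max_iG_i(t,\hat x)-G_j(t,\hat x)\Big)\in(\X\times\R)[[t]].
\]
Taking maxima preserves congruences modulo powers of $t$. Hence \eqref{ind} yields
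\begin{equation}\label{modN}
\sum_j\lambda_j^Nu_j\equiv0\pmod{t^N}\qquad\text{for all }N.
\end{equation}
Suppose that $0$ is not in the convex hull of the $u_j$ over $\mathbb F$. Gordan's theorem then gives $u$ in their span with $\ip{u}{u_j}\ge1$ for all $j$. So $\ip{u}{\sum_j\lambda^N_ju_j}\ge1$ for every $N$. This contradicts \eqref{modN}, because $u$ has a pole of finite order.

By Carath\'eodory's theorem, $0=\sum_{j\in I}\hat\lambda_ju_j$, where the $\hat\lambda_j\in\mathbb F$ are positive with sum $1$ and the $u_j$, $j\in I$, are affinely independent. As $0<\hat\lambda_j\le1$, these coefficients have no poles. The last components of the $u_j$ are nonnegative, so they vanish for $j\in I$. All assertions follow.
\end{proof}

\subsection{Convergence}
Convergence is proved by reduction to a system of Briot--Bouquet type.

\begin{lemma}\label{lem:conv}
Let $g$ and $\psi=(\psi_1,\dots,\psi_l)$ be analytic near $(0,0)$, with values in $\X$ and $\R^l$. Suppose that $\hat x\in t\X[[t]]$ and $\hat\mu\in\R^l[[t]]$ formally satisfy
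\begin{equation}\label{DAE}
\dot x=g(t,x)-D_x\psi(t,x)^*\mu,\qquad\psi(t,x)=0,
\end{equation}
and that the $\nabla\psi_i(t,\hat x)$ are linearly independent over $\mathbb F$. Then $\hat x$ and $\hat\mu$ converge near $0$.
\end{lemma}

\begin{proof}
We allow $l=0$, in which case $d=0$ below and the terms involving $\psi$ and $\mu$ are absent.

Choose an integer $d\ge0$ such that the Gram determinant of the $\nabla\psi_i(t,\hat x)$ is not divisible by $t^{2d+1}$. Let $x^0,\mu^0$ be the truncations of $\hat x,\hat\mu$ at degree $2d+1$, and let $A(t)=D_x\psi(t,x^0(t))$. By Lemma \ref{lem:frame}, $A=SB$, where $S(t)$ is an $l\times l$ matrix, $B(t):\X\to\R^l$, both are analytic, and $BB^*=\mathrm{Id}$. Since $(\det S)^2=\det AA^*$ is not divisible by $t^{2d+1}$, the matrix $t^dS^{-1}$ is analytic. Substitute
\[
x=x^0+t^{d+1}\zeta,\qquad \mu=\mu^0+t^d(S^*)^{-1}\eta .
\]
The given formal solution corresponds to series $\hat\zeta,\hat\eta$ without constant terms.

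The truncations satisfy the two equations \eqref{DAE} up to $O(t^{2d+1})$ and $O(t^{2d+2})$, respectively. Taylor expansion therefore gives
\begin{align*}
g(t,x)-D_x\psi(t,x)^*\mu&=\dot x^0-t^dB^*\eta+t^{d+1}U_1(t,\zeta,\eta),\\
\psi(t,x)&=t^{d+1}SB\zeta+t^{2d+2}V_1(t,\zeta),
\end{align*}
with $U_1,V_1$ analytic near the origin. With $B_0=B(0)$, system \eqref{DAE} becomes
\begin{equation}\label{BB}
t\dot\zeta+(d+1)\zeta+B_0^*\eta=t\,U(t,\zeta,\eta),\qquad B_0\zeta=t\,V(t,\zeta),
\end{equation}
with $U,V$ analytic. The left-hand sides equal $\sum u_nt^n$ and $\sum v_nt^n$ exactly when
\begin{equation}\label{inverse}
\zeta_n=\frac{(\mathrm{Id}-B_0^*B_0)u_n}{n+d+1}+B_0^*v_n,\qquad \eta_n=B_0u_n-(n+d+1)v_n .
\end{equation}
The $n$th coefficients on the right of \eqref{BB} involve only coefficients of $\zeta,\eta$ of index less than $n$. So \eqref{BB} has only one formal solution without constant terms.

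For $s=0,1$, let $\mathcal A_s(Y)$ be the Banach space of series with coefficients in $Y$ and norm $\sum(n+1)^s\|y_n\|$. These norms are submultiplicative, so an analytic map induces a Lipschitz map on a small ball of $\mathcal A_s$. By \eqref{inverse}, the left-hand side of \eqref{BB} is an isomorphism
\[
\mathcal A_1(\X)\times\mathcal A_0(\R^l)\longrightarrow\mathcal A_0(\X)\times\mathcal A_1(\R^l).
\]
Rescaling $t$ by $\varepsilon$ leaves this side unchanged and turns the right-hand side into
\[
\big(\varepsilon t\,U(\varepsilon t,\zeta,\eta),\ \varepsilon t\,V(\varepsilon t,\zeta)\big).
\]
Since $V$ does not depend on $\eta$, this maps a fixed small ball of the first space into the second, with norm and Lipschitz constant $O(\varepsilon)$. For small $\varepsilon$, the contraction principle gives a convergent solution. Its constant terms vanish by \eqref{inverse}, so after undoing the rescaling it equals $(\hat\zeta,\hat\eta)$.
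\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Take the series of Lemma \ref{lem:formal} and fix $j_0\in I$. Apply Lemma \ref{lem:conv} with $g=f-\nabla G_{j_0}$, $\psi_j=G_j-G_{j_0}$ and $\hat\mu_j=\hat\lambda_j$ for $j\in I\setminus\{j_0\}$. The series converge to analytic curves $\bar x,\bar\lambda$, where we set $\bar\lambda_j=0$ for $j\notin I$. For $j\in I$ and any $i$, the function $G_j(t,\bar x(t))-G_i(t,\bar x(t))$ vanishes at $0$ and is nonnegative for small $t>0$. By \eqref{sign}, its derivative is nonnegative. Together with \eqref{formal}, this is \eqref{opt}.
\end{proof}

\section{Uniqueness, extendability and stability of solutions to (DS)}\label{sec:uniq}

Call a solution $\bar x$ \emph{stable on $[a,b]$} if it has the property \eqref{stable} for some $c,\theta,\delta_0>0$. We show that the analytic solutions just constructed are stable on short intervals.

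\subsection{An energy inequality}
Let $J=[0,\tau]$ or $J=[-\tau,0]$. By Proposition \ref{prop:exist} and Lemma \ref{lem:inv}(iii), there is a solution $\bar x$ on $J$ with $\bar x(0)=0$ and a multiplier $\bar\lambda$, both analytic near $0$. We shall decrease $\tau\le1$ finitely many times. The letter $c$ denotes constants independent of $\delta$ and of the $\delta$-solution considered.

Starting from \eqref{zero}, apply Lemma \ref{lem:inv}(ii), and then Lemma \ref{lem:inv}(i) with $L=\sum_j\bar\lambda_j(t)G_j$. This reduces us to the case
\[
\bar x\equiv0,\qquad f(t,0)\equiv0,\qquad\sum_j\bar\lambda_j(t)G_j(t,x)\equiv0 .
\]
Put
\[
b_j(t)=G_j(t,0),\qquad a_j(t)=\nabla G_j(t,0),\qquad \ell_j(t,x)=b_j(t)+\ip{a_j(t)}{x}.
\]
If $\bar\lambda_j\not\equiv0$, then $\dot b_j=\max_i\dot b_i$ on $J$ by \eqref{opt}. These functions $b_j$ vanish at $0$, so they coincide, and hence they equal $\sum_i\bar\lambda_ib_i=0$. Thus
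\begin{equation}\label{normal}
b_j(0)=0,\qquad \dot b_j\le0\ \text{on }J,\qquad b_j\equiv0\ \text{if }\bar\lambda_j\not\equiv0,\qquad\sum_j\bar\lambda_j\ell_j\equiv0 .
\end{equation}

Fix $\varrho\in(0,1)$ and $K\ge2$ such that, for $|t|\le\varrho$, $\|x\|\le\varrho$ and $\xi\in\X$,
\begin{equation}\label{taylor}
\begin{gathered}
\|F(t,x)\|\le K-2,\qquad\|f(t,x)\|\le c\|x\|,\\
|G_j'(t,x;\xi)-\ell_j'(t,x;\xi)|\le c\|x\|(\|x\|+\|\xi\|).
\end{gathered}
\end{equation}
Assume $\delta+K\tau<\varrho$. Below, $x$ is a $\delta$-solution on an initial subinterval of $J$, with norm at most $\delta$ at the left endpoint. Its speed is then at most $K-1$, and it stays in the region where \eqref{taylor} holds.

\begin{lemma}\label{lem:energy}
For almost every $t$ and all $\xi\in\X$,
\begin{equation}\label{energy}
\max_j\frac d{dt}\ell_j(t,x(t))+\frac14\|\dot x\|^2\le\max_j\ell_j'(t,x;\xi)+\|\xi\|^2+c\|x\|^2+c\delta .
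\end{equation}
\end{lemma}
\begin{proof}
By \eqref{VI} and \eqref{taylor},
\[
\max_j\ell_j'(t,x;F)+\|F\|^2\le\max_j\ell_j'(t,x;\xi)+\|F\|\,\|\xi\|+c\|x\|(\|x\|+\|\xi\|+\|F\|).
\]
The last two terms add up to at most $\frac34\|F\|^2+\|\xi\|^2+c\|x\|^2$. After absorbing $\frac34\|F\|^2$, replacing $F$ by $\dot x$ on the left costs at most $c\delta$.
\end{proof}

It remains to choose the comparison velocity $\xi$. The graph of $\max_j\ell_j(t,\cdot)$ is polyhedral, and its vertices over a box move analytically. We find a suitable velocity at each vertex and average. The averaging is described in Lemma \ref{lem:vert}.

\subsection{Stability to the right of a point}

\begin{proposition}\label{prop:right}
If $J=[0,\tau]$ and $\tau$ is small enough, then $\bar x$ is stable on $J$.
\end{proposition}

\begin{proof}
Let $\phi(t,x)=\max_j\ell_j(t,x)$. By \eqref{normal}, $b_j\le0$ on $J$ and
\begin{equation}\label{phi}
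0\le\phi(t,x)\le c\|x\|.
\end{equation}
For $t\ge\delta$ we have $\|x(t)\|\le Kt$. Apply Lemma \ref{lem:vert} to all the $\ell_j$, with $\beta(t)=Kt$. We obtain finitely many analytic curves $v_k=O(t)$ for which $r_k(t)=\phi(t,v_k(t))$ is analytic.

\emph{Step 1. Velocities at the vertices.} Let $q_k\ge1$ be the order of vanishing of $v_k$ at $0$, with $q_k=1$ if $v_k\equiv0$. If $r_k\not\equiv0$, then by \eqref{phi} its order is $q_k+d_k$ for an integer $d_k\ge0$. If $r_k\equiv0$, put $d_k=0$. Define
\[
\varepsilon=\frac1{16\sqrt m},\qquad\kappa_k=q_k-\varepsilon,\qquad\xi_k=\dot v_k-\frac{\kappa_k}tv_k .
\]
Comparing leading terms, for small $t>0$ we have
\begin{equation}\label{lead}
\|\xi_k\|\le\frac{2\varepsilon}t\|v_k\|,\qquad
\dot r_k-\frac{\kappa_k}tr_k\le\frac{d_k+\frac12}t\,r_k,\qquad r_k\le ct^{d_k}\|v_k\| .
\end{equation}
We claim that for all $j,k$ and small $t>0$,
\begin{equation}\label{vertex}
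\ell_j'(t,v_k;\xi_k)\le\dot r_k-\frac{\kappa_k}tr_k .
\end{equation}
With $\sigma=r_k-\ip{a_j}{v_k}$, the claim reads $\dot b_j\le\dot\sigma-\kappa_k\sigma/t$. The function $\sigma$ is analytic, $\sigma=O(t^{q_k})$, and $\sigma\ge b_j$. There are two cases.
\begin{itemize}
\item If $\sigma\ge0$ for small $t>0$, then $\dot\sigma-\kappa_k\sigma/t\ge0$, because $q_k>\kappa_k$. Also $\dot b_j\le0$.
\item If $\sigma<0$ for small $t>0$, then $-\kappa_k\sigma/t>0$. Also $\dot\sigma\ge\dot b_j$, by \eqref{sign} applied to $\sigma-b_j$.
\end{itemize}
This proves \eqref{vertex}.

\emph{Step 2. A family of differential inequalities.} Let $D=\max_kd_k$. For $d=0,\dots,D$, put $\chi_d=1$ if $d<D$, and $\chi_D=0$. Fix $t\ge\delta$, and let $\pi_k$ and $\xi$ be the weights and the velocity that Lemma \ref{lem:vert} associates with $x=x(t)$ and the $\xi_k$. By \eqref{lead} and \eqref{vertex},
\begin{equation}\label{split}
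\max_j\ell_j'(t,x;\xi)\le\frac1t\sum_k\pi_k\big(d_k+\tfrac12\big)r_k\le\frac{d+\frac12}t\,\phi(t,x)+c\chi_dt^d\|x\| .
\end{equation}
For the terms with $d_k\le d$ we used $r_k\ge0$ and $\sum\pi_kr_k=\phi(t,x)$. For the others we used $r_k\le ct^{d+1}\|v_k\|$ and $\sum\pi_k\|v_k\|\le\sqrt m\|x\|$.

Next, $\|\xi\|\le c\|x\|+\|x\|/(8t)$. For small $\tau$, the terms $\|\xi\|^2+c\|x\|^2$ in \eqref{energy} are therefore at most $\|x\|^2/(32t^2)$. We also have
\[
ct^d\|x\|\le\frac{\|x\|^2}{32t^2}+8c^2t^{2d+2},\qquad
\frac d{dt}\frac{\|x\|^2}{8t}\le\frac14\|\dot x\|^2-\frac{\|x\|^2}{16t^2}.
\]
Put
\[
E(t)=\phi(t,x(t))+\frac{\|x(t)\|^2}{8t}.
\]
Almost everywhere, the derivative of $\phi(t,x(t))$ is at most $\max_j\frac d{dt}\ell_j(t,x(t))$. Combining \eqref{energy}, \eqref{split} and the last estimates, we obtain for almost every $t\ge\delta$
\begin{equation}\label{key}
\dot E\le\frac{d+\frac12}t\,E+c\chi_dt^{2d+2}+c\delta\qquad(d=0,\dots,D).
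\end{equation}

\emph{Step 3. Raising the order.} Let $s_d=\delta^{3^{-d}}$. We show by induction on $d\le D$ that
\begin{equation}\label{order}
E(t)\le ct^{d+1}\qquad\text{for all $t\ge s_d$ in the domain of $x$.}
\end{equation}
For $d=0$ this follows from \eqref{phi} and $\|x(t)\|\le Kt$. Assume \eqref{order}, multiply \eqref{key} by $t^{-d-1/2}$, and integrate from $s_d$. Since $3^d\ge d+1$, we have $\delta\le s_d^{d+1}$, and so
\begin{equation}\label{integ}
t^{-d-1/2}E(t)\le cs_d^{1/2}+c\chi_dt^{d+5/2}+c\delta s_d^{-d-1/2}\le c\big(s_d^{1/2}+\chi_dt^{3/2}\big).
\end{equation}
For $t\ge s_{d+1}=s_d^{1/3}$, the right-hand side is at most $ct^{3/2}$. This is \eqref{order} for $d+1$.

Finally, \eqref{integ} with $d=D$ gives $\|x(t)\|^2\le8tE(t)\le cs_D^{1/2}$ for $t\ge s_D$. For $t\le s_D$ we have $\|x(t)\|\le Ks_D$. Hence \eqref{stable} holds with $\theta=3^{-D}/4$.
\end{proof}

\subsection{Stability to the left of a point}
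The preceding proposition suffices for uniqueness. For Theorem \ref{thm:stab} we must also control a perturbation as time increases \emph{towards} a degenerate point.

\begin{proposition}\label{prop:left}
If $J=[-\tau,0]$ and $\tau$ is small enough, then $\bar x$ is stable on $J$.
\end{proposition}

\begin{proof}
Write $s=-t$, $I=\{j\mid b_j\equiv0\}$ and $\phi=\max_{j\in I}\ell_j$. By \eqref{normal}, inequality \eqref{phi} still holds. There is also an integer $N\ge0$ such that $\dot b_j\le-s^N$ for all $j\notin I$ and small $s>0$.

Apply Lemma \ref{lem:vert} to the $\ell_j$, $j\in I$, with $\beta\equiv1$. For $j\in I$, let $\sigma_{jk}=r_k-\ip{a_j}{v_k}\ge0$. By analyticity there is $\kappa>0$ such that, for small $s>0$,
\[
\|\dot v_k\|\le\kappa\|v_k\|/s,\qquad|\dot r_k|\le\kappa r_k/s,\qquad|\dot\sigma_{jk}|\le\kappa\sigma_{jk}/s .
\]
Set $\xi_k=\dot v_k+\kappa v_k/s$. Then for $j\in I$,
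\[
\ell_j'(t,v_k;\xi_k)=\dot r_k+\frac\kappa sr_k-\Big(\dot\sigma_{jk}+\frac\kappa s\sigma_{jk}\Big)\le\frac{2\kappa}sr_k .
\]
The averaged velocity $\xi$ thus satisfies $\|\xi\|\le c\|x\|/s$ and $\ell_j'(t,x;\xi)\le2\kappa\phi(t,x)/s$ for $j\in I$. For $j\notin I$ we have $\ell_j'(t,x;\xi)\le-s^N+c\|x\|/s$. If $\tau$ is small, this is nonpositive whenever
\begin{equation}\label{horn}
\|x(t)\|\le s^{N+2}.
\end{equation}

Put $E=\phi(t,x(t))+\|x(t)\|^2/(8s)$. As long as \eqref{horn} holds, \eqref{energy} gives $\dot E\le\Lambda E/s+c\delta$ for a constant $\Lambda\ge1$. Then $\frac d{dt}(s^\Lambda E)\le c\delta$, and hence $\|x(t)\|^2\le c\delta s^{-\Lambda}$. Let $s_*=\delta^{1/(\Lambda+2N+5)}$. For $s\ge s_*$ it follows that
\[
\|x(t)\|^2\le cs_*\,s^{2N+4}.
\]
For small $\delta$, inequality \eqref{horn} holds strictly at $t=-\tau$, and the last estimate keeps it strict until $s=s_*$. Up to that time $\|x\|\le cs_*^{1/2}$. Afterwards $x$ moves by at most $Ks_*$. This proves \eqref{stable}.
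\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:exist}, an analytic solution starts to the right from every point of $\mathcal O$. Any solution starting from the same point is a $\delta$-solution for every $\delta>0$. By Proposition \ref{prop:right}, the two coincide on a right neighbourhood of the initial time. By Lemma \ref{lem:inv}(iii), the same holds to the left. The two analytic pieces join to a $C^1$ curve, since both have derivative $F(t_0,x_0)$ at the initial time $t_0$.

The set of times at which two solutions agree is therefore open and closed in their common interval. The union of all solutions through $(t_0,x_0)$ is the required solution. Near each time it consists of two analytic pieces, so by compactness it is piecewise analytic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
By uniqueness and Propositions \ref{prop:right} and \ref{prop:left}, for each $t^*\in[a,b]$ the solution $\bar x$ is stable on all sufficiently short subintervals having $t^*$ as an endpoint. By Cousin's lemma, $[a,b]$ has a finite partition into such intervals. Composing the finitely many H\"older estimates gives \eqref{stable}.

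The graph of $\bar x$ is compact. By Lemma \ref{lem:holder}, it has a tube of positive radius, contained in $\mathcal O$, on which $F$ is bounded and $1/2$-H\"older. By \eqref{stable}, a solution starting near $\bar x(a)$ stays in the tube of half that radius. It is Lipschitz, so it has a limit in the tube at any right endpoint $b'\le b$ of its domain. Theorem \ref{thm:main} continues it from there. Hence it exists on $[a,b]$.

An Euler polygon is a $c\sqrt h$-solution as long as it remains in the tube. For small $h$, estimate \eqref{stable} prevents it from leaving and gives the stated error.
\end{proof}

\section{Projective dynamical system}\label{sec:pds}

\subsection{Well-posedness}
An integrating factor and the classical exact penalty bring \eqref{PDS} into the form \eqref{DS}.

\begin{theorem}\label{thm:pds}
Assume \ref{A} and \ref{B}; in particular, it suffices to assume \ref{A} and \eqref{MF}. Then the field of \eqref{PDS} is admissible on $\R\times\Omega$, so Theorems \ref{thm:main} and \ref{thm:stab} hold for \eqref{PDS}. Along any solution, the set of cuts active at the projection changes only finitely many times on each compact interval.
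\end{theorem}

\begin{proof}
Since the system is autonomous, it suffices to work near a point $(0,x_0)$. Let $\Gamma_i(t,y)$ be the local flow of the scalar equation $\dot y=\gamma_i(y)$. It is analytic, and
\[
\partial_t\Gamma_i(t,y)=\gamma_i(y)\,\partial_y\Gamma_i(t,y),\qquad\partial_y\Gamma_i(0,y)=1 .
\]
Put $h_i(t,x)=\Gamma_i(t,g_i(x))$. Then
\[
h_i'(t,x;\xi)=\partial_y\Gamma_i(t,g_i(x))\,\big[\gamma_i(g_i(x))+\ip{\nabla g_i(x)}{\xi}\big],
\]
and the first factor is at least $1/2$ near $(0,x_0)$.

Let $f=w(x)-x$ and $\xi=P_{\C(x)}(w(x))-x$. By \eqref{KKT} and \ref{B}, there is $R>0$ such that, near $(0,x_0)$,
\[
\xi=f-\sum_i\nu_i\nabla h_i,\qquad h_i'(t,x;\xi)\le0,\qquad\nu_ih_i'(t,x;\xi)=0
\]
for some $\nu_i\in[0,R]$. Hence $\xi$ minimizes the convex function
\[
\eta\longmapsto\tfrac12\|\eta-f\|^2+R\sum_i\max\{0,h_i'(t,x;\eta)\}.
\]
This is \eqref{adm} for the $2^p$ functions $G_S=R\sum_{i\in S}h_i$, $S\subset\{1,\dots,p\}$.

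On each analytic piece of a solution, the function $\gamma_i(g_i(x))+\ip{\nabla g_i(x)}{\dot x}$ either vanishes identically or has finitely many zeros. This gives the last assertion.
\end{proof}

In particular, Theorem \ref{thm:pds} covers the safe gradient flow for an analytic objective and analytic, possibly nonconvex, inequality constraints, on the open set where the linearized constraints are strictly feasible.

\subsection{The role of the assumptions}
In all examples $\X=\R^2$, $x=(s,y)$, and $F=(F_1,F_2)$ denotes the vector field. The first one satisfies our hypotheses. It shows that Theorem \ref{thm:pds} cannot be deduced from Lipschitz continuity, and that one cannot take $\theta=1$ in \eqref{stable}.

\begin{example}[Two ellipses]\label{ex:ellipses}
Consider \eqref{S} with
\[
\bar w=(4,0),\qquad g_1=s^2+y^2-1,\qquad g_2=g_1-h,\qquad h=(s-2)y .
\]
Both constraints are strongly convex and negative at the origin, so \eqref{MF} holds. For $s$ near $2$, the projection onto the first cut also satisfies the second, and
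\[
F(s,0)=\Big(-\frac{s^2-1}{2s},\,0\Big).
\]
We work near $(2,0)$, where $F_1\le-1/2$. Let $\psi=h+yF_1+(s-2)F_2$. This is the value of the first cut at the projection minus the value of the second.

If $\psi<0$, the first cut is inactive. Then $\bar w-x-F=\mu\nabla g_2$, and the first component shows that $\mu$ is close to $11/16$. The second component gives $F_2=\mu(s-2)+O(|y|)$, so $\psi\ge\frac12(s-2)^2-c|y|$. Consequently, for some $\kappa>0$ and $s_0\in(2,9/4)$,
\[
\psi\ge0\quad\text{on}\quad W=\{2<s\le s_0,\ 0\le y\le\kappa(s-2)^2\}.
\]
On the upper boundary of $W$ this gives $(s-2)F_2\ge y/4$, that is, $F_2(s,y)\ge\frac14\sqrt{\kappa y}$. Since $F_2(s,0)=0$, the field is not H\"older with any exponent greater than $1/2$ near $(2,0)$.

Now start at $(s_0,\delta)$ with small $\delta>0$. While the solution lies in $W$, we have $\dot s\le-1/2$ and $\dot h+h=\psi\ge0$, so $h\ge e^{-1}(s_0-2)\delta$. It must therefore reach the upper boundary of $W$ before time $2(s_0-2)$. There $y^{3/2}=\sqrt\kappa\,h$, so $y\ge c\delta^{2/3}$ with $c>0$. The solution starting at $(s_0,0)$ stays on the axis. Thus the flow is not locally Lipschitz.
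\end{example}

\begin{example}[Smoothness is not enough]\label{ex:smooth}
Keep $\bar w$ and $g_1$ from Example \ref{ex:ellipses}, and let $x_0=(2,0)$. Near $x_0$ use polar coordinates $(\rho,\vartheta)$, and put $u=\tan(\vartheta/2)$ and $T=\log(3/g_1)$. Define the $C^\infty$ function
\[
\alpha(t)=\exp(-t^{-1}+\sin t^{-2})\quad(t>0),\qquad\alpha(t)=0\quad(t\le0).
\]
Let $g_2=g_1\,(1-\varepsilon\chi\,\alpha(T)\,u)$, where $\chi$ is a smooth cutoff with small support, equal to $1$ near $x_0$. For small $\varepsilon>0$, the function $g_2$ is strongly convex and negative at the origin. So \eqref{MF} holds everywhere.

For $k\ge0$, define a curve by
\begin{gather*}
\rho(t)=\sqrt{1+3e^{-t}},\qquad u(t)=k\exp\Big(-\int_t^1b(r)\,dr\Big),\\
b(t)=\max\Big\{-\frac4{\rho(t)},\,-\frac{\dot\alpha(t)}{\alpha(t)}\Big\}.
\end{gather*}
We have $|b(t)|\le ct^{-3}$ and
\[
b(t)\ge2t^{-3}\max\{0,\cos t^{-2}\}-t^{-2}-4 .
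\]
Thus $\int_t^1b\ge t^{-2}/\pi-t^{-1}-c$, and $u(t)=O(\exp(-t^{-2}/4))$. The curve is therefore $C^1$ up to $t=0$ and starts at $x_0$.

Along it, $T=t$ and, for small $t>0$,
\[
g_1+\dot g_1=0,\qquad g_2+\dot g_2=-\varepsilon g_1\alpha u\,(b+\dot\alpha/\alpha)\le0 .
\]
So $x+\dot x\in\C(x)$, and the first cut is active. Write $\bar w-x-\dot x=\mu_1\nabla g_1+\mu_2\nabla g_2$. Since $\dot\vartheta=b\sin\vartheta$, the angular component gives
\[
\mu_2=\frac{2\rho^2\,(b+4/\rho)\sin\vartheta}{\varepsilon g_1\alpha\,(1+u^2)}\ge0 .
\]
By the definition of $b$, this vanishes unless the second cut is active. Also $\mu_2=O(t^{-3}u/\alpha)\to0$, so the radial component gives $\mu_1\to11/16$. Hence \eqref{KKT} holds for small $t$. Different values of $k$ give different solutions of \eqref{S} starting at $x_0$.
\end{example}

The next example is a variant, with two half-planes, of those in \cite{Rob,MAC}.

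\begin{example}[The right-hand sides cannot be arbitrary]\label{ex:rhs}
Take $w(x)=x$, $g_1=-s$ and $g_2=-s(1+y)$. In \eqref{cuts}, replace the terms $\gamma_i(g_i)$ by $1$ and $1+3y$. Then $F(x)$ is the point of least norm in
\[
\{\xi\mid\xi_1\ge1,\ (1+y)\xi_1+s\xi_2\ge1+3y\},
\]
and \eqref{MF} holds for $y>-1$. For $0\le k\le1/2$ and $0\le t\le1$, the velocity of $x(t)=(t,kt^2/2)$ satisfies both constraints with equality. Moreover,
\[
\dot x=\big(1-k(1+y)\big)(1,0)+k\,(1+y,s)
\]
with nonnegative coefficients. All these curves are solutions starting at the origin.
\end{example}

\begin{example}[Nonemptiness cannot replace \ref{B}]\label{ex:B}
Take $g_1=-g_2=y^2-s^4$, $\gamma_1=\gamma_2=0$ and $w(x)=x+(1,0)$. Then $F(x)$ is the projection of $(1,0)$ onto $\nabla g_1(x)^\perp$. The two curves $y=\pm s^2$, traversed with $\dot s=1/(1+4s^2)$, are solutions starting at the origin.
\end{example}

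\section{Behaviour of trajectories at \texorpdfstring{$+\infty$}{infinity}}\label{sec:infty}

We return to problem \eqref{P}. The next theorem needs neither a Lipschitz assumption on the projection nor an assumption on weak cluster points. Case (b) is the system of Haugazeau type.

\begin{theorem}\label{thm:infty}
Let $g_1,\dots,g_p$ be convex and analytic on $\X$, and suppose that they are all negative at some point $v_0$. Let $\bar z=P_Z(\bar w)$, and let $\C_0(x)$ be the polyhedron \eqref{cuts0}. Consider either of the cases
\begin{enumerate}[label=(\alph*)]
\item $\C(x)=\C_0(x)$ and $\Omega=\X$;
\item $\C(x)=H(\bar w,x)\cap\C_0(x)$ and $\Omega=\{x\mid\ip{\bar z-x}{\bar w-x}<0\}$.
\end{enumerate}
For every $x_0\in\Omega$, system \eqref{S} has exactly one solution on $[0,+\infty)$. It is piecewise analytic, stays in $\Omega$, and satisfies $\|x(t)-\bar z\|\le ce^{-t/2}$, where $c$ depends on $x_0$ and the data.
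\end{theorem}

\begin{proof}
By convexity, $Z\subset\C_0(x)$, and $v_0$ satisfies the cuts \eqref{cuts0} strictly. Thus $\bar z\in\C(x)$ for $x\in\Omega$, and \eqref{MF} holds with $v=\bar z+\varepsilon(v_0-\bar z)$ for small $\varepsilon=\varepsilon(x)>0$. So Theorem \ref{thm:pds} applies.

Since $\bar z\in\C(x)$, the point $P_{\C(x)}(\bar w)$ lies in the closed ball
\[
\mathcal D=\{v\mid\ip{\bar z-v}{\bar w-v}\le0\}.
\]
Variation of constants gives
\begin{equation}\label{voc}
x(t)\in e^{-t}x_0+(1-e^{-t})\mathcal D .
\end{equation}
The set on the right is contained in $\Omega$, because in case (b) $\Omega$ is the interior of $\mathcal D$. The velocity is bounded. At a finite endpoint of its interval of existence, the solution would therefore have a limit satisfying \eqref{voc}, and could be continued. Hence it is global.

By \eqref{voc}, $\|x(t)-\bar w\|\le\|\bar z-\bar w\|+ce^{-t}$. The cuts give $\frac d{dt}g_i(x(t))\le-g_i(x(t))$, so $g_i(x(t))\le e^{-t}g_i(x_0)$. By Slater's condition, $\bar w-\bar z=\sum_i\bar\mu_i\nabla g_i(\bar z)$ with $\bar\mu_i\ge0$ and $\bar\mu_ig_i(\bar z)=0$. Convexity then gives
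\[
\ip{\bar w-\bar z}{x(t)-\bar z}\le\sum_i\bar\mu_ig_i(x(t))\le ce^{-t}.
\]
Therefore
\[
\|x(t)-\bar z\|^2=\|x(t)-\bar w\|^2-\|\bar z-\bar w\|^2+2\ip{\bar w-\bar z}{x(t)-\bar z}\le ce^{-t}.\qedhere
\]
\end{proof}

\section{Appendix: auxiliary lemmas}

Throughout the Appendix, ``analytic'' means analytic in a neighbourhood of $t=0$.

\begin{lemma}\label{lem:frame}
Let $a_1,\dots,a_m$ be analytic curves in $\X$. There are analytic curves $e_1,\dots,e_l$, $0\le l\le m$, orthonormal for each small $t$, such that every $a_j$ is a linear combination of them with analytic coefficients.
\end{lemma}
\begin{proof}
Use the Gram--Schmidt process. A remainder that vanishes identically is discarded. Any other remainder has the form $t^qu(t)$ with $u$ analytic and $u(0)\ne0$, and we add $u/\|u\|$ to the list.
\end{proof}

\begin{lemma}\label{lem:farkas}
Consider finitely many finite systems of non-strict linear inequalities in $\lambda\in\R^m$, with analytic coefficients, each including the condition $\lambda\in\Sigma$. Suppose that for each small $t>0$ at least one system is solvable. Then there is an analytic curve $\lambda(t)$ that solves one fixed system for all small $t>0$.
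\end{lemma}
\begin{proof}
The convergent Laurent series form an ordered subfield $\mathbb K$ of $\mathbb F$, in which the sign of an element is its sign for small $t>0$. If a system has no solution over $\mathbb K$, then Farkas' lemma gives a certificate of inconsistency over $\mathbb K$. Evaluating the certificate shows that the system is inconsistent for all small $t>0$. Hence one of the systems has a solution over $\mathbb K$. This solution lies in $\Sigma$ for small $t>0$, so it has no pole.
\end{proof}

\begin{lemma}\label{lem:vert}
Let $\phi$ be the maximum of at most $m$ functions $\ell_j(t,x)=b_j(t)+\ip{a_j(t)}{x}$ with analytic coefficients. Let $J=[0,\tau]$ or $J=[-\tau,0]$, and let $\beta$ be analytic and positive on $J\setminus\{0\}$. For small $\tau$, there are finitely many analytic curves $v_k$ in $\X$ and $r_k$ in $\R$, with
\[
\|v_k(t)\|\le\sqrt m\,\beta(t),\qquad r_k(t)=\phi(t,v_k(t))\qquad(t\in J),
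\]
that have the following property. For $t\in J\setminus\{0\}$ and $\|x\|\le\beta(t)$, there is a probability vector $(\pi_k)$ such that
\begin{equation}\label{weights}
\sum_k\pi_kr_k(t)=\phi(t,x),\qquad\sum_k\pi_k\|v_k(t)\|\le\sqrt m\,\|x\| .
\end{equation}
Moreover, for any vectors $\xi_k\in\X$ there is $\xi\in\X$ such that, for all $j$,
\begin{equation}\label{average}
\ell_j'(t,x;\xi)=\sum_k\pi_k\ell_j'(t,v_k(t);\xi_k),\qquad\|\xi\|\le c\|x\|+\sum_k\pi_k\|\xi_k\|,
\end{equation}
where $c$ depends only on the curves $a_j$.
\end{lemma}

\begin{proof}
Take the frame $e_1,\dots,e_l$ of Lemma \ref{lem:frame}, and let $\Pi(t)$ be the orthogonal projection onto its span. The value $\ell_j(t,x)$ depends only on $t$ and the coordinates $y_i=\ip{e_i(t)}{x}$; we write it as $\ell_j(t,y)$. For each choice of signs $\epsilon_i=\pm1$, consider the polyhedron
\[
Q_\epsilon(t)=\{(y,r)\in\R^l\times\R\mid0\le\epsilon_iy_i\le\beta(t)\text{ for all }i,\ \ \ell_j(t,y)\le r\text{ for all }j\}.
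\]
It is the sum of the convex hull of its vertices and the upward vertical ray. Its vertices lie on the graph of $\phi(t,\cdot)$, and every point of this graph over the box is a convex combination of vertices.

A vertex solves a nonsingular system obtained by turning $l+1$ of the inequalities into equalities. For each such system whose determinant is not identically zero, Cramer's rule gives a meromorphic curve. For small $\tau$, all these determinants, and the slacks of all inequalities along these curves, have constant sign on $J\setminus\{0\}$. So each curve is a vertex either for all $t\in J\setminus\{0\}$ or for none. The curves that are vertices are bounded, and hence analytic. List them, for all $\epsilon$, as $(y^k,r_k)$, and put $v_k=\sum_iy_i^ke_i$.

Given $x$, write $(y,\phi(t,x))=\sum_k\pi_k(y^k,r_k)$, using vertices of a single $Q_\epsilon(t)$. The points $y^k$ involved lie in one orthant, so
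\[
\sum_k\pi_k\|v_k\|\le\sum_k\pi_k|y^k|_1=|y|_1\le\sqrt m\,\|x\| .
\]
This proves \eqref{weights}.

Finally, $x=x^\perp+\sum_k\pi_kv_k$ with $x^\perp=x-\Pi x$. Differentiating $a_j=\Pi a_j$ gives $\ip{\dot a_j}{x^\perp}=\ip{a_j}{\dot\Pi x^\perp}$. Since
\[
\ell_j'(t,x;\xi)=\dot b_j+\ip{\dot a_j}{x}+\ip{a_j}{\xi},
\]
the vector $\xi=-\dot\Pi x^\perp+\sum_k\pi_k\xi_k$ satisfies \eqref{average}.
\end{proof}

\end{document}
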